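\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=90pt]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Hi}{\mathcal{H}_\infty}
\newcommand{\Nn}{N_{\mathrm{nom}}}
\newcommand{\Na}{N_{\mathrm{asy}}}

\title{Sharp bounds between the robust strong H-infinity norm and the pseudo-spectral abscissa of uniformly stable time-delay systems of arbitrary index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Appeltans and Michiels showed that the robust strong H-infinity norm of an uncertain time-delay system is the reciprocal of the distance to instability of a singular delay eigenvalue problem. We strengthen this identity to a two-sided inequality between the norm and the strong pseudo-spectral abscissa. The inequality gives a guaranteed decay rate below the distance to instability and a guaranteed growth rate above it. It involves only the open-loop stability margin, a delay bound and the degree of the characteristic function, and it is optimal in these three quantities. We assume only that the delays are discrete and bounded and that the open-loop characteristic roots stay uniformly to the left of the imaginary axis, also under small admissible delay changes. The index is arbitrary and the leading matrix may be uncertain and change rank; in this generality the worst case is taken before the delay changes tend to zero. For compact families of regular systems with positive delays we also characterise the stability assumption, give a formula for the norm and prove its continuity in the delays.
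\end{abstract}

\section{Introduction}\label{sec:intro}

We study uncertain delay differential algebraic systems
\begin{equation}\label{eq:sys}
\left\{\begin{aligned}
E(\delta)\dot x(t)&=\textstyle\sum_{k=0}^K A_k(\delta)x(t-\tau_k)+\sum_{k=0}^K B_k(\delta)w(t-\tau_k),\\
y(t)&=\textstyle\sum_{k=0}^K C_k(\delta)x(t-\tau_k)+\sum_{k=0}^K D_k(\delta)w(t-\tau_k).
\end{aligned}\right.
\end{equation}
Here $x\in\mathbb R^n$, $w\in\mathbb R^m$, $y\in\mathbb R^p$, $\tau_0=0$ and $\vec\tau=(\tau_1,\dots,\tau_K)\in[0,\infty)^K$. The matrices are real and depend on a parameter $\delta$ in a non-empty set $\hat\delta$. For $z\in\mathbb C^K$ put $A(z)=A_0+\sum_{k=1}^KA_kz_k$, and likewise for $B$, $C$ and $D$. Let
\[
\chi(s,z;\delta)=\det\big(sE-A(z)\big),\qquad G(s,z;\delta)=C(z)\big(sE-A(z)\big)^{-1}B(z)+D(z).
\]
With $e^{-s\vec\tau}=(e^{-s\tau_1},\dots,e^{-s\tau_K})$, the transfer function is $T(s;\delta,\vec\tau)=G(s,e^{-s\vec\tau};\delta)$. The feedback $w=\Delta y$, with $\Delta\in\mathbb C^{m\times p}$, leads to the characteristic matrix
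\begin{equation}\label{eq:M}
M(\lambda;\delta,\Delta,\vec\tau)=\begin{bmatrix}\lambda E-A(z)&-B(z)&0\\0&I&-\Delta\\-C(z)&-D(z)&I\end{bmatrix},\qquad z=e^{-\lambda\vec\tau}.
\end{equation}

Both the $\Hi$-norm of $T$ and the spectral abscissa of $M$ can jump when the delays change. Their upper limits under vanishing delay changes are called the strong $\Hi$-norm \cite{GM} and the strong spectral abscissa \cite{Mi}. The following result connects them. It extends the delay-free stability radius formula \cite{HP,BV}.

\begin{proposition}[{\cite[Theorem 1]{AM}}]\label{prop:AM}
Let $E=I$, let the other matrices be affine in $\delta$, with $\hat\delta$ a product of Frobenius norm balls, and let every realisation be exponentially stable. Consider the smallest $\|\Delta\|_2$ for which some realisation of \eqref{eq:M} has a non-negative strong spectral abscissa or fails to be well-posed (regular and of index at most one). Its reciprocal is the maximum over $\hat\delta$ of the strong $\Hi$-norm.
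\end{proposition}

This result tells when the pseudo-spectrum reaches the imaginary axis, but not how far from the axis it ends for other perturbation sizes. It also restricts the model. Section 5 of \cite{AM} outlines extensions to uncertain delays and to singular $E$, provided that $E$ is known exactly and the index is at most one. The next example shows that an uncertain $E$ brings a new difficulty.

\begin{example}\label{ex:fragile}
For $\delta\in[0,1]$ consider
\[
\delta\dot x_1=-x_1+w(t)+2w(t-\tau_1)-w(t-\tau_2),\qquad \delta\dot x_2=x_1-x_2,\qquad y=2(x_1-x_2).
\]
All characteristic roots lie in $\Re s\le-1$, and
\[
T(s;\delta,\vec\tau)=\frac{2\delta s}{(1+\delta s)^2}\,\big(1+2e^{-s\tau_1}-e^{-s\tau_2}\big).
\]
For fixed $\delta$ the first factor vanishes at infinity, so the strong and the ordinary norm agree. At $s=\jmath\omega$ this factor has modulus at most one, with equality if $\delta\omega=1$. For $\vec\tau=(1,2)$ the second factor has modulus $|2+2\jmath\sin\omega|$, so the worst-case strong norm is $2\sqrt2$. For all rationally independent delays it is $4$, by Kronecker's theorem. The worst case of the strong norms is therefore discontinuous in the delays.
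\end{example}

For this reason we take the worst case first and let the delay changes vanish afterwards. The nominal delays $\vec\tau(\delta)\in[0,\bar\tau]^K$ may depend on $\delta$. We fix any set $\mathcal T\subseteq[0,\infty)^K$ of admissible delays that contains them, and put
\[
\mathcal R_r=\{(\delta,\vec\tau'):\ \delta\in\hat\delta,\ \vec\tau'\in\mathcal T,\ \|\vec\tau'-\vec\tau(\delta)\|_\infty\le r\}.
\]
The usual strong notions correspond to $\mathcal T=[0,\infty)^K$. Smaller sets describe dependent or exactly known delays. The \emph{strong pseudo-spectral abscissa} is
\[
\alpha(\epsilon)=\lim_{r\to0+}\sup\{\Re\lambda:\ \det M(\lambda;\delta,\Delta,\vec\tau')=0,\ (\delta,\vec\tau')\in\mathcal R_r,\ \|\Delta\|_2\le\epsilon\}\in[-\infty,\infty].
\]

\begin{assumption}\label{as:1}
The open loop has a stability margin $a\in(0,\infty)$, that is, $\alpha(0)\le-a$.
\end{assumption}

For $\sigma>-a$ we define
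\[
N(\sigma)=\lim_{r\to0+}\ \sup_{(\delta,\vec\tau')\in\mathcal R_r}\ \sup_{\Re s\ge\sigma}\|T(s;\delta,\vec\tau')\|_2\in[0,\infty],
\]
and we call $N_0=N(0)$ the \emph{robust strong $\Hi$-norm}. In the setting of Proposition~\ref{prop:AM}, Assumption~\ref{as:1} holds and these notions agree with those of \cite{AM}; see Remark~\ref{rem:same}.

Our main result, Theorem~\ref{thm:main}, needs only Assumption~\ref{as:1}. It states that $1/N_0$ is the distance to instability and, more precisely, that $\alpha=\alpha(\epsilon)$ satisfies
\begin{equation}\label{eq:intro}
\begin{aligned}
e^{h\alpha}\Big(\frac{a+\alpha}{a-\alpha}\Big)^{d}&\le\epsilon N_0\le1&&\text{if }-a<\alpha\le0,\\
1&\le\epsilon N_0\le e^{h\alpha}\Big(1+\frac{2\alpha}{a}\Big)^{d}&&\text{if }0\le\alpha<\infty.
\end{aligned}
\end{equation}
Here $d$ is the degree of the characteristic function and $h$ bounds the delays in the numerator of $T$. One may always take $d=\binom{n+K+1}{n}-1$ and $h=(n+1)\bar\tau$. No norm of a system matrix enters, and for given $a>0$, $d\ge1$ and $h>0$ none of the four bounds can be improved.

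The closest earlier work falls into two groups. The first concerns strong norms and stability radii of delay differential algebraic systems. The strong norms in \cite{GM,AM}, and the recent work \cite{PM} on the $\mathcal H_2$-norm, require index at most one. Stability radii for higher index are studied in \cite{DLMT}, for one delay and a restricted class of perturbations. The interaction of small time constants with delays, seen in Example~\ref{ex:fragile}, is known from stability problems \cite{Fr,MBA}.

The second group derives decay rates from gains. For finite-dimensional systems such conversions are discussed in \cite[Section 5]{BLPR}, where they are shown to be conservative. For a rational transfer function, \eqref{eq:intro} follows from the classical Bernstein--Walsh argument \cite{Wa}, in which each pole contributes one Blaschke factor. A delay system generally has infinitely many poles, so this count gives nothing. The key step of this paper, Proposition~\ref{prop:logder}, shows that their combined effect is no larger than that of $d$ poles. To our knowledge \eqref{eq:intro} is new already for a retarded system without uncertainty.

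Section~\ref{sec:sdep} proves this estimate and introduces the distance to instability. Section~\ref{sec:main} derives the main theorem and shows its sharpness. Section~\ref{sec:compact} makes Assumption~\ref{as:1} and the norm explicit for compact regular families. Section~\ref{sec:num} draws consequences for computation, and Section~\ref{sec:concl} concludes.

\section{Singular delay eigenvalue problems of arbitrary index}\label{sec:sdep}

We work with determinants throughout, so no canonical form is needed. We first treat a single characteristic function and then the perturbed family.

\subsection{Spectral properties}

A \emph{quasi-polynomial} is a function
\begin{equation}\label{eq:qp}
f(s)=\sum_{l=0}^Lf_l(s)e^{-\kappa_ls},
\end{equation}
with non-zero complex polynomials $f_l$ and real \emph{exponents} $\kappa_0<\dots<\kappa_L$. This representation is unique. The (P\'olya--Szeg\H{o}) \emph{degree} of $f$ is $\sum_l(1+\deg f_l)-1$. The first lemma is a Gauss--Lucas property of a kind that is classical for entire functions \cite{Le}. We include a proof.

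\begin{lemma}\label{lem:GL}
If \eqref{eq:qp} has degree at least one and no zeros in $\Re s>b$, then $\Re\big(f'/f+\kappa_L\big)>0$ in that half-plane.
\end{lemma}

\begin{proof}
After a translation, $b=0$. Put $g(s)=e^{\kappa_Ls}f(s)$. As $t\to-\infty$ along the real axis, $g(t)-f_L(t)$ and its derivative decay exponentially. Hence $g(t)\neq0$ eventually, and $g'(t)/g(t)\to0$. The function $g$ is entire of order at most one. Its zeros $\lambda$, counted with multiplicity, therefore satisfy $\sum_{\lambda\ne0}|\lambda|^{-3/2}<\infty$, and Hadamard's factorisation gives
\begin{equation}\label{eq:had}
\frac{g'(s)}{g(s)}=\frac{g'(t)}{g(t)}+\sum_\lambda\Big(\frac1{s-\lambda}+\frac1{\lambda-t}\Big).
\end{equation}
There is at least one zero $\lambda_1$, since otherwise $g'/g\equiv0$ and $f$ has degree zero.

If $L=0$ there are finitely many zeros. If $L\ge1$, each zero satisfies $\Re\lambda\le0$ and hence
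\[
|f_L(\lambda)|\le c\,(1+|\lambda|)^{c}\,e^{(\kappa_L-\kappa_{L-1})\Re\lambda}
\]
for a constant $c$. Thus $|\Re\lambda|=O(\log|\lambda|)$ for large zeros. In both cases only finitely many zeros are real, and the sum of $|\Re\lambda|/(\Im\lambda)^2$ over the other zeros converges.

Let $\Re s>0$ and take real parts in \eqref{eq:had}. Every $1/(s-\lambda)$ has positive real part, and $1/(\lambda-t)$ has non-negative real part unless $\Re\lambda<t$. For sufficiently negative $t$ we obtain
\[
\Re\frac{g'(s)}{g(s)}\ge\Re\frac{g'(t)}{g(t)}+\Re\frac1{s-\lambda_1}-\sum_{\Re\lambda<t}\frac{|\Re\lambda|}{(\Im\lambda)^2}.
\]
As $t\to-\infty$ the right-hand side tends to $\Re(s-\lambda_1)^{-1}>0$.
\end{proof}

We now lower the degree one step at a time, as in the classical count of real zeros by Rolle's theorem \cite{PS}. The Schwarz--Pick lemma takes the place of Rolle's theorem.

\begin{proposition}\label{prop:logder}
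If \eqref{eq:qp} has degree $\nu$ and no zeros in $\Re s>b$, then
\begin{equation}\label{eq:logder}
\Big|\frac{f'(s)}{f(s)}+\kappa_0\Big|\le\frac{\nu}{\Re s-b}\qquad\text{for }\Re s>b.
\end{equation}
\end{proposition}

\begin{proof}
For $\nu=0$ the left-hand side vanishes. Let $\nu\ge1$, and put $\phi=f'/f+\kappa_L$ and
\[
\tilde f=\phi f=\sum_{l=0}^L\big(f_l'+(\kappa_L-\kappa_l)f_l\big)e^{-\kappa_ls}.
\]
The coefficients with $l<L$ keep their degree, and the last one is $f_L'$. So $\tilde f$ has degree $\nu-1$ and smallest exponent $\kappa_0$. By Lemma~\ref{lem:GL}, $\phi$ maps $\Re s>b$ into the open right half-plane. Hence $\tilde f$ has no zeros in $\Re s>b$, and the Schwarz--Pick lemma for half-planes gives
\[
|\phi'(s)|\le\frac{\Re\phi(s)}{\Re s-b}\le\frac{|\phi(s)|}{\Re s-b}.
\]
Since $f'/f=\tilde f'/\tilde f-\phi'/\phi$, the claim follows by induction.
\end{proof}

Suppose in addition that $\kappa_0=0$ and $b<0$. Integrating \eqref{eq:logder} along the polygonal path through $0$, $|s|$, $|s|+\jmath\Im s$ and $s$ yields
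\begin{equation}\label{eq:lower}
|f(s)|\ge|f(0)|\,e^{-\nu}\big(1+|s|/|b|\big)^{-2\nu}\qquad\text{for }\Re s\ge0.
\end{equation}
We will combine this with the Phragm\'en--Lindel\"of principle: if a function is analytic and polynomially bounded on $\Re s\ge0$, then the supremum of its modulus there equals the supremum on the imaginary axis.

\subsection{Distance to instability}

Where $\chi(\lambda,e^{-\lambda\vec\tau};\delta)\ne0$, a Schur complement gives
\begin{equation}\label{eq:schur}
\det M(\lambda;\delta,\Delta,\vec\tau)=\chi(\lambda,e^{-\lambda\vec\tau};\delta)\,\det\big(I-\Delta T(\lambda;\delta,\vec\tau)\big).
\end{equation}
We define the distance to instability by
\[
\dist=\inf\{\epsilon\ge0:\alpha(\epsilon)\ge0\}\in[0,\infty].
\]
No well-posedness condition is included, since for higher index it would already fail at $\Delta=0$. Stability thus always refers to the location of the characteristic roots.

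\begin{remark}\label{rem:same}
Consider the setting of Proposition~\ref{prop:AM}, with positive nominal delays and $\mathcal T=[0,\infty)^K$. Well-posedness is first lost at $\dist_{NWP}=1/\max_\delta\|D_0(\delta)\|_2$ \cite[Proposition 2]{AM}. The strong norm of a stable system and the strong abscissa of a well-posed one are jointly continuous in the matrices and delays \cite[Properties 2 and 5]{AM}. By compactness, the limit $r\to0+$ then commutes with the maximisation over $\delta$, and over $\|\Delta\|_2\le\epsilon<\dist_{NWP}$. Hence Assumption~\ref{as:1} holds, $N_0$ is the norm of \cite{AM}, and $\alpha(\epsilon)$ is the strong pseudo-spectral abscissa of \cite{AM} wherever the latter is defined.

The distance in Proposition~\ref{prop:AM} is therefore $\min\{\dist_{NWP},\dist\}$. As $T\to D_0$ for $s\to+\infty$, we have $\dist_{NWP}\ge1/N_0$. So Proposition~\ref{prop:AM} is a special case of Theorem~\ref{thm:main}(i) below.
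\end{remark}

\section{Sharp relation between the robust strong $\Hi$-norm and the strong pseudo-spectral abscissa}\label{sec:main}

Assumption~\ref{as:1} holds throughout this section. We first relate $\alpha$ to the shifted norms $N(\sigma)$, then compare these norms with each other, and finally combine the two steps.

\subsection{Preliminary results}

\begin{lemma}\label{lem:link}
Let $\sigma>-a$ and $\epsilon>0$. If $\epsilon N(\sigma)<1$, then $\alpha(\epsilon)\le\sigma$. If $\epsilon N(\sigma)>1$, then $\alpha(\epsilon)\ge\sigma$.
\end{lemma}

\begin{proof}
This is the standard argument, as in \cite[Lemma 4]{AM}. For small $r$ no element of $\mathcal R_r$ has open-loop roots in $\Re s\ge\sigma$. In the first case also $\epsilon\|T\|_2<1$ there for small $r$, and \eqref{eq:schur} excludes roots of $M$.

In the second case there are, for every small $r$, an element of $\mathcal R_r$ and a point $s$ with $\Re s\ge\sigma$ at which $\gamma=\|T\|_2>1/\epsilon$. Choose unit vectors with $u^HTv=\gamma$. Then $\Delta=vu^H/\gamma$ has norm less than $\epsilon$ and makes $s$ a root.
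\end{proof}

The next lemma is a Bernstein--Walsh inequality for quotients of quasi-polynomials.

\begin{lemma}\label{lem:BW}
Let $f$ be a quasi-polynomial of degree at most $d$, with non-negative exponents and no zeros in $\Re s>b$. Let $g$ be zero or a quasi-polynomial with exponents at most $h$, where $h\ge0$. For $b<\sigma_1<\sigma_2$,
\[
\sup_{\Re s\ge\sigma_1}\Big|\frac gf\Big|\le e^{h(\sigma_2-\sigma_1)}\Big(1+2\,\frac{\sigma_2-\sigma_1}{\sigma_1-b}\Big)^d\sup_{\Re s\ge\sigma_2}\Big|\frac gf\Big|.
\]
\end{lemma}

\begin{proof}
Multiplying $f$ and $g$ by $e^{\kappa_0s}$ does not increase the exponents of $g$, so we may assume that the smallest exponent $\kappa_0$ of $f$ is zero. After a translation, $\sigma_2=0$ and $b=-c<0$. We may assume that the supremum $S$ on the right is finite. Consider
\[
U(s)=\frac{e^{-hs}\,\overline{g(-\bar s)}}{f(s)}.
\]
The numerator is zero or a quasi-polynomial with non-negative exponents. By \eqref{eq:lower}, $U$ is analytic and polynomially bounded on $\Re s\ge0$. On the imaginary axis $|U|=|g/f|\le S$, so $|U|\le S$ on the whole half-plane.

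Let $0<t\le-\sigma_1$ and $\omega\in\mathbb R$. Integrating \eqref{eq:logder} from $-t+\jmath\omega$ to $t+\jmath\omega$ gives the second inequality in
\[
|g(-t+\jmath\omega)|\le Se^{ht}|f(t+\jmath\omega)|\le Se^{ht}\Big(\frac{c+t}{c-t}\Big)^d|f(-t+\jmath\omega)|.
\]
The factor $e^{ht}((c+t)/(c-t))^d$ is at least one and non-decreasing in $t$. At $t=-\sigma_1$ it is the stated constant.
\end{proof}

\subsection{Link between the norms on different half-planes}

We can now specify the constants. Write $\chi=\sum_\beta\chi_\beta(s;\delta)z^\beta$ in multi-index notation. Let $d$ be an integer such that
\[
\sum_{\beta:\ \chi_\beta(\cdot;\delta)\not\equiv0}\big(1+\deg\chi_\beta(\cdot;\delta)\big)-1\le d\qquad\text{for all }\delta\in\hat\delta.
\]
Let $h\ge0$ satisfy $\beta\cdot\vec\tau(\delta)\le h$ for every $\delta$ and every monomial $z^\beta$ that occurs in the matrix polynomial $\chi G=C\operatorname{adj}(sE-A)B+\chi D$. The polynomial $\chi$ has total degree at most $n$ in $(s,z)$, and $\chi G$ has degree at most $n+1$ in $z$. So $d=\binom{n+K+1}{n}-1$ and $h=(n+1)\bar\tau$ are always allowed. If $A_1=\dots=A_K=0$, one can take $d=n$.

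\begin{proposition}\label{prop:shift}
For $-a<\sigma_1<\sigma_2$,
\[
N(\sigma_2)\le N(\sigma_1)\le e^{h(\sigma_2-\sigma_1)}\Big(1+2\,\frac{\sigma_2-\sigma_1}{a+\sigma_1}\Big)^dN(\sigma_2).
\]
In particular, on $(-a,\infty)$ the function $N$ is either identically infinite, or finite and continuous.
\end{proposition}

\begin{proof}
The first inequality is clear. Fix $b\in(-a,\sigma_1)$. For small $r$ and $(\delta,\vec\tau')\in\mathcal R_r$, the function $f(s)=\chi(s,e^{-s\vec\tau'};\delta)$ has no zeros in $\Re s>b$. Its degree is at most $d$, because merging equal exponents cannot raise the degree. For unit vectors $u$ and $v$, the exponents of $g=f\,u^HTv$ are at most $h+(n+1)r$. Apply Lemma~\ref{lem:BW} and take the supremum over $u$, $v$ and $\mathcal R_r$. Then let $r\to0+$ and afterwards $b\to-a$.
\end{proof}

\subsection{Main theoretical result}

Define the continuous function
\[
\Phi(\sigma)=\begin{cases}e^{h\sigma}\big(\frac{a+\sigma}{a-\sigma}\big)^d,&-a<\sigma\le0,\\[3pt] e^{h\sigma}\big(1+\frac{2\sigma}a\big)^d,&\sigma\ge0.\end{cases}
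\]

\begin{theorem}\label{thm:main}
Let system \eqref{eq:sys} satisfy Assumption~\ref{as:1}, and let $\epsilon>0$.
\begin{enumerate}
\item[(i)] $N_0=1/\dist$, with the conventions $1/0=\infty$ and $1/\infty=0$.
\item[(ii)] If $-a<\sigma\le0$ and $\epsilon N_0<\Phi(\sigma)$, then $\alpha(\epsilon)\le\sigma$. If $\sigma\ge0$ and $\epsilon N_0>\Phi(\sigma)$, then $\alpha(\epsilon)\ge\sigma$.
\item[(iii)] If $-a<\alpha(\epsilon)<\infty$, then $\epsilon N_0$ lies between $1$ and $\Phi(\alpha(\epsilon))$; that is, \eqref{eq:intro} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:shift} gives
\begin{equation}\label{eq:sandwich}
\begin{aligned}
\Phi(\sigma)N(\sigma)&\le N_0\le N(\sigma)&&\text{for }-a<\sigma\le0,\\
N(\sigma)&\le N_0\le\Phi(\sigma)N(\sigma)&&\text{for }\sigma\ge0.
\end{aligned}
\end{equation}
Together with Lemma~\ref{lem:link} this proves (ii). Since $\Phi$ is continuous and $\Phi(0)=1$, part (ii) shows that $\alpha(\epsilon)<0$ if $\epsilon N_0<1$ and that $\alpha(\epsilon)>0$ if $\epsilon N_0>1$. This proves (i).

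In the situation of (iii), Lemma~\ref{lem:link} gives $\epsilon N(\sigma)\le1$ for $\sigma>\alpha(\epsilon)$ and $\epsilon N(\sigma)\ge1$ for $-a<\sigma<\alpha(\epsilon)$. By Proposition~\ref{prop:shift}, $N$ is then finite and continuous, so $\epsilon N(\alpha(\epsilon))=1$. Insert this in \eqref{eq:sandwich}.
\end{proof}

The first example below shows that the bounds are optimal, already for the systems of Proposition~\ref{prop:AM}. The second shows that $d$ cannot be replaced by the state dimension.

\begin{example}\label{ex:sharp}
Fix $a>0$, $h>0$, $d\ge1$ and $\sigma>-a$. Let $c=\max\{\sigma,0\}$, $b\ge a$, $0<\tau_1\le h$ and
\[
T(s)=e^{-s\tau_1}\Big(\frac{s-b-2c}{s+b}\Big)^d.
\]
This function has a realisation with $E=I$, $n=d$, $\chi=(s+b)^d$ and one input delay, for which $a$, $d$ and $h$ are admissible. On the line $\Re s=t>-a$ the modulus of the fraction is monotone in $|\Im s|$ and tends to one. Therefore
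\[
N(t)=e^{-t\tau_1}\max\Big\{1,\frac{b+2c-t}{b+t}\Big\}^d.
\]
This function is strictly decreasing, so Lemma~\ref{lem:link} gives $\alpha(\epsilon)=\sigma$ for $\epsilon=1/N(\sigma)$. Moreover $\epsilon N_0=N(0)/N(\sigma)$ equals $\Phi(\sigma)$ with $(a,h)$ replaced by $(b,\tau_1)$. The choice $(b,\tau_1)=(a,h)$ attains the bound $\Phi(\sigma)$. Letting $b$ increase to infinity and $\tau_1$ decrease to zero produces every value strictly between $\Phi(\sigma)$ and $1$.
\end{example}

\begin{example}
We use a dominant root of maximal multiplicity, in the sense of \cite{MBN}. Let $\mathcal T=\{1\}$ and
\[
\dot x(t)=(1-a)x(t)-e^{-a}x(t-1)+w(t),\qquad y=x,
\]
so that $n=1$, $d=2$ and $N_0<\infty$. With $\zeta=s+a$ the characteristic function is $\zeta-1+e^{-\zeta}$. It has no zeros in $\Re\zeta>0$, because $|1-e^{-\zeta}|<|\zeta|$ there. Thus Assumption~\ref{as:1} holds. For $\Delta=\epsilon$ there is a real root $\zeta\sim\sqrt{2\epsilon}$ as $\epsilon\to0+$. Theorem~\ref{thm:main}(ii) with the exponent $n$ in place of $d$ would wrongly give $\alpha(\epsilon)\le-a+O(\epsilon)$.
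\end{example}

\section{Explicit characterisations for compact regular families}\label{sec:compact}

This section splits Assumption~\ref{as:1} and $N_0$ into a nominal part and a high-frequency part that does not involve the delays. The index remains arbitrary and the rank of $E(\delta)$ may vary.

\begin{assumption}\label{as:2}
The set $\hat\delta$ is a compact subset of a Euclidean space, and the matrices are continuous in $\delta$. The nominal delays $\vec\tau\in(0,\infty)^K$ do not depend on $\delta$, and $\mathcal T=[0,\infty)^K$. Every realisation is regular: $\det(sE(\delta)-A_0(\delta))\not\equiv0$.
\end{assumption}

\subsection{Robust strong stability}

Let $q(s,z;\delta)$ be a complex polynomial in $(s,z)$ of bounded degree whose coefficients are continuous in $\delta$. We call $q$ \emph{robustly strongly stable} if there are $b,r>0$ such that $q(s,e^{-s\vec\tau'};\delta)\ne0$ for $\Re s>-b$ and $(\delta,\vec\tau')\in\mathcal R_r$. For $q=\chi$ this means that Assumption~\ref{as:1} holds for some $a$. The next result extends the strong stability criteria of \cite{HV,Mi}.

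\begin{proposition}\label{prop:crit}
Let Assumption~\ref{as:2} hold, and let $q(\cdot,0;\delta)\not\equiv0$ for every $\delta$. Then $q$ is robustly strongly stable if and only if both of the following hold:
\begin{enumerate}
\item[(F)] $q(s,e^{-s\vec\tau};\delta)\neq0$ for $\Re s\ge0$ and $\delta\in\hat\delta$;
\item[(H)] there are $R,\eta>0$ such that $q(s,z;\delta)\ne0$ whenever $|s|\ge R$, $\Re s\ge-\eta$, $\|z\|_\infty\le1+\eta$ and $\delta\in\hat\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
$\Leftarrow$ Take $r\le1$ and $b\in(0,\eta]$ with $e^{b(\tau_k+1)}\le1+\eta$ for all $k$. Then (H) excludes zeros with $\Re s>-b$ and $|s|\ge R$. After decreasing $b$ and $r$, (F) and compactness exclude those with $|s|\le R$.

$\Rightarrow$ Condition (F) is immediate. Choose $b,r>0$ such that no element of $\mathcal R_r$ has zeros in $\Re s>-2b$. Fix a vector $\vec\rho$ with positive, rationally independent entries and $\|\vec\rho-\vec\tau\|_\infty<r$. For $t\ge0$ define the polydisc and torus
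\[
P_t=\{z:|z_k|\le e^{(b-t)\rho_k}\text{ for all }k\},\qquad \Gamma_t=\{z:|z_k|=e^{(b-t)\rho_k}\text{ for all }k\}.
\]

\emph{Step 1: limits at high frequency.} Let $s_i=-b+\jmath\omega_i$ with $|\omega_i|\to\infty$, let $\delta_i\in\hat\delta$ and $c_i\ne0$, and suppose that the polynomials $q_i(\zeta,z)=c_iq(s_i+\zeta,z;\delta_i)$ converge coefficientwise to $\ell(\zeta,z)=\sum_\beta\ell_\beta(\zeta)z^\beta\not\equiv0$. We claim that $\ell(0,\cdot)$ has no zeros in $P_0$.

Fix $\xi\in\Gamma_0$. Choose $\vec\rho_i$ with $\|\vec\rho_i-\vec\rho\|_\infty\le\pi/|\omega_i|$ and $e^{-\jmath\omega_i\rho_{i,k}}=\xi_k/|\xi_k|$ for all $k$. Then $e^{-s_i\vec\rho_i}\to\xi$. For large $i$ the quasi-polynomial
\[
F_i(\zeta)=q_i\big(\zeta,e^{-(s_i+\zeta)\vec\rho_i}\big)
\]
has no zeros in $\Re\zeta>-b$. Its degree is bounded by some $\nu$ independent of $i$, and its smallest exponent is zero because $q(\cdot,0;\delta_i)\not\equiv0$. The $F_i$ converge locally uniformly to
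\[
F(\zeta)=\sum_\beta\ell_\beta(\zeta)\xi^\beta e^{-\zeta\,\beta\cdot\vec\rho}.
\]
The numbers $\beta\cdot\vec\rho$ are distinct, so $F\not\equiv0$. By Hurwitz's theorem $F$ has no zeros in $\Re\zeta>-b$. As $\xi$ was arbitrary, $\ell(t,\cdot)$ has no zeros on $\Gamma_t$ for any $t\ge0$.

Proposition~\ref{prop:logder}, applied to $F_i$, gives $|F'(t)/F(t)|\le\nu/(t+b)$ in the limit. On the other hand, $-F'(t)/F(t)$ tends to the smallest exponent of $F$ as $t\to+\infty$. This exponent is therefore zero, which means $\ell_0\not\equiv0$. For large $t$ the other terms of $\ell(t,\cdot)$ are exponentially small on $P_t$. Hence the continuous function $\mu(t)=\min_{P_t}|\ell(t,\cdot)|$ is positive for large $t$.

Wherever $\mu(t)>0$, the maximum principle for $1/\ell(t,\cdot)$ shows that $\mu(t)=\min_{\Gamma_t}|\ell(t,\cdot)|$, and this last function is continuous and positive on $[0,\infty)$. So the set $\{\mu>0\}$ is non-empty, open and closed in $[0,\infty)$. Thus $\mu(0)>0$, as claimed.

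\emph{Step 2: two consequences.} First, there is an $R_0$ such that $q(s,z;\delta)\ne0$ for $\Re s=-b$, $|s|\ge R_0$, $z\in P_0$ and all $\delta$. Otherwise, take a sequence of zeros $(s_i,z_i,\delta_i)$ of this kind with $|s_i|\to\infty$, and scale the coefficient vectors of the $q_i$ to unit length. A subsequence along which $q_i$ and $z_i$ converge contradicts Step 1.

Second, fix $\delta$ and take $c_i=s_i^{-j}$, where $j$ is the degree of $q(\cdot,\cdot;\delta)$ in $s$. Step 1 shows that the coefficient of $s^j$ has no zeros in $P_0$. Hence there is an $R(\delta)$ such that $q(s,z;\delta)\ne0$ for $|s|\ge R(\delta)$ and $z\in P_0$.

\emph{Step 3: uniformity in $\delta$.} Fix $\delta_0$ and $R>\max\{b,R_0,R(\delta_0)\}$. For $\delta$ in a neighbourhood of $\delta_0$ we have $q\ne0$ on $\{|s|=R\}\times P_0$. For such a $\delta$ and any $R'>\max\{R,R(\delta)\}$, put
\[
\Omega=\{s:\Re s>-b,\ R<|s|<R'\}.
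\]
Then $q\neq0$ on $\partial\Omega\times P_0$. Let $z\in P_0$. The set $P_0$ is convex and contains $e^{-s\vec\rho}$ for $s\in\overline\Omega$. By the argument principle, the number of zeros in $\Omega$ of
\[
s\mapsto q\big(s,(1-\vartheta)e^{-s\vec\rho}+\vartheta z;\delta\big)
\]
does not depend on $\vartheta\in[0,1]$. It is zero for $\vartheta=0$, hence also for $\vartheta=1$. As $R'$ is arbitrary, $q(s,z;\delta)\ne0$ for $|s|\ge R$, $\Re s\ge-b$, $z\in P_0$ and $\delta$ near $\delta_0$. A finite cover of $\hat\delta$ gives (H).
\end{proof}

\subsection{The norm and its asymptotic part}

Let $\mathbb T^K=\{z:|z_1|=\dots=|z_K|=1\}$. Under Assumptions~\ref{as:1} and~\ref{as:2} we can define, by (F) and (H),
\[
\Nn=\sup_{\delta\in\hat\delta}\sup_{\omega\in\mathbb R}\|T(\jmath\omega;\delta,\vec\tau)\|_2,\qquad
\Na=\limsup_{\omega\to+\infty}\ \max_{\delta\in\hat\delta}\max_{z\in\mathbb T^K}\|G(\jmath\omega,z;\delta)\|_2.
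\]
The double maximum is even in $\omega$, since the matrices are real. For $E=I$, $\Na$ is the robust strong asymptotic norm of \cite{AM}. In general the limit cannot be moved inside the maximum: in Example~\ref{ex:fragile} that would give $0$ instead of $4$.

\begin{theorem}\label{thm:formula}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold.
\begin{enumerate}
\item[(i)] $N_0=\max\{\Nn,\Na\}$.
\item[(ii)] The set of positive delay vectors for which $\chi$ is robustly strongly stable is open. On this set $N_0$ is continuous, with values in $[0,\infty]$.
\item[(iii)] $1/N_0$ is the infimum of $\|\Delta\|_2$ over all fixed $\Delta$ for which the closed-loop polynomial $\chi\det(I-\Delta G)$ is not robustly strongly stable.
\item[(iv)] If $\hat\delta$ and the matrix functions are semi-algebraic and the entries of $\vec\tau$ are rationally independent, then $N_0=\Nn$.
\end{enumerate}
\end{theorem}

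\begin{proof}
(i) For small $r$ the delays in $\mathcal R_r$ are positive, so by regularity each characteristic function has smallest exponent zero. By \eqref{eq:lower} and the Phragm\'en--Lindel\"of principle, the supremum of $\|T\|_2$ over $\Re s\ge0$ equals that over the imaginary axis. On a bounded frequency interval, $T(\jmath\omega;\delta,\vec\tau')\to T(\jmath\omega;\delta,\vec\tau)$ uniformly in $\omega$ and $\delta$ as $\vec\tau'\to\vec\tau$. At the remaining frequencies $\|T\|_2$ is at most the double maximum in $\Na$. Enlarging the interval gives $N_0\le\max\{\Nn,\Na\}$. Conversely, $N_0\ge\Nn$ is clear. If $r$ is small and $\omega\ge\pi/r$, every $z\in\mathbb T^K$ equals $e^{-\jmath\omega\vec\tau'}$ for some admissible $\vec\tau'$ within distance $r$ of $\vec\tau$. Hence $N_0\ge\Na$.

(ii) Openness and upper semicontinuity follow from the definitions. Lower semicontinuity follows from (i), because $\Nn$ is a supremum of continuous functions of $\vec\tau$ and $\Na$ does not depend on $\vec\tau$.

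The remaining parts use an elementary estimate. If a polynomial $g(z)$ of total degree at most $\nu$ has no zeros in $\|z\|_\infty\le1+\eta$, then
\begin{equation}\label{eq:harnack}
\Big(\frac\eta{1+\eta}\Big)^\nu\le\frac{|g(z)|}{|g(0)|}\le2^\nu\qquad\text{for }z\in\mathbb T^K.
\end{equation}
Indeed, $g(\zeta z)=g(0)\prod_l(1-\zeta/\zeta_l)$ with at most $\nu$ factors and $|\zeta_l|>1+\eta$.

(iii) If $\|\Delta\|_2<1/N_0$, Theorem~\ref{thm:main} gives robust strong stability. Now let $0<\gamma<N_0$. We need a destabilising $\Delta$ of norm at most $1/\gamma$. If $\Nn>\gamma$, the rank-one matrix in the proof of Lemma~\ref{lem:link} puts a root on the imaginary axis. Otherwise we may increase $\gamma$ and assume $\Nn<\gamma<\Na$.

There are then $\omega_i\to\infty$ and $\delta_i$ such that $\|G(\jmath\omega_i,z;\delta_i)\|_2$ exceeds $\gamma$ somewhere on $\mathbb T^K$, while it is less than $\gamma$ at $z=e^{-\jmath\omega_i\vec\tau}$. By connectedness it equals $\gamma$ at some $z_i\in\mathbb T^K$. Along a subsequence $G(\jmath\omega_i,z_i;\delta_i)\to X$, and $u^HXv=\gamma$ for suitable unit vectors. Take $\Delta=vu^H/\gamma$. The closed-loop polynomial is
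\[
q=\chi\,(1-u^HGv/\gamma).
\]
It satisfies $q(\cdot,0;\delta)\not\equiv0$ for all $\delta$. Otherwise $q(t,e^{-t\vec\tau};\delta)\to0$ as $t\to+\infty$, while $\chi(t,e^{-t\vec\tau};\delta)$ stays away from zero. This would give $u^HT(t;\delta,\vec\tau)v\to\gamma$, although $\|T\|_2\le\Nn$ on $\Re s\ge0$.

Suppose that $q$ is robustly strongly stable. Then (H) holds for both $q$ and $\chi$. By \eqref{eq:harnack}, for large $i$ the values of $|q/\chi|(\jmath\omega_i,\cdot\,;\delta_i)$ at any two points of $\mathbb T^K$ differ by at most a factor independent of $i$. They tend to zero at $z_i$, hence also at $e^{-\jmath\omega_i\vec\tau}$. So $u^HT(\jmath\omega_i;\delta_i,\vec\tau)v\to\gamma>\Nn$, a contradiction.

(iv) For large $\omega$, divide the polynomials $\chi(\jmath\omega,\cdot\,;\delta)$ and $(\chi G)(\jmath\omega,\cdot\,;\delta)$ by $\chi(\jmath\omega,0;\delta)$. By (H) and \eqref{eq:harnack}, the modulus of the first then lies between two fixed positive constants on $\mathbb T^K$. The Lipschitz constant on $\mathbb T^K$ of a polynomial of bounded degree is at most a fixed multiple of its maximum there. So there is a constant $c$, independent of $\delta$ and large $\omega$, such that
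\begin{equation}\label{eq:lip}
\|G(\jmath\omega,z;\delta)-G(\jmath\omega,z';\delta)\|_2\le c\,\|z-z'\|_\infty\,W(\omega)\qquad\text{for }z,z'\in\mathbb T^K,
\end{equation}
where $W(\omega)$ is the double maximum in the definition of $\Na$.

The function $W$ is semi-algebraic and admits a semi-algebraic choice of maximisers $(\delta(\omega),z(\omega))$. Real semi-algebraic functions of one variable are eventually monotone. (See \cite{vdD} for both facts.) Hence $W(\omega)\to\Na$ and $z(\omega)\to z^\star\in\mathbb T^K$ as $\omega\to+\infty$. By Kronecker's theorem there are $\omega_i\to+\infty$ with $e^{-\jmath\omega_i\vec\tau}\to z^\star$. Now \eqref{eq:lip} gives
\[
\Nn\ge\|T(\jmath\omega_i;\delta(\omega_i),\vec\tau)\|_2\ge(1-o(1))\,W(\omega_i).
\]
Thus $\Nn\ge\Na$, and (i) completes the proof.
\end{proof}

\begin{remark}
Part (iv) covers affine uncertainties bounded in Frobenius norm, now also on $E$. For these, (ii) and (iv) show that $N_0$ is the only continuous function on the set in (ii) that equals the worst-case $\Hi$-norm at rationally independent delays. This justifies the order of limits chosen in Section~\ref{sec:intro}.
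\end{remark}

\begin{remark}
The identity also holds for arbitrary index with the order of limits used in \cite{AM}. Suppose only that each realisation is regular and has positive delays and a negative strong spectral abscissa. Apply (iii) to each singleton $\{\delta\}$. It follows that the supremum of the individual strong norms is the reciprocal of the infimum of $\|\Delta\|_2$ over those $\Delta$ that make the strong spectral abscissa of some realisation non-negative.
\end{remark}

\section{Consequences for computing the robust strong $\Hi$-norm}\label{sec:num}

The algorithm of \cite[Section 4]{AM} searches for the zero of a pseudo-spectral abscissa as a function of $\epsilon$. Once a margin $a$ is known, Theorem~\ref{thm:main} adds two guarantees.

First, a single value $\alpha(\epsilon)\in(-a,\infty)$ encloses $N_0$ between $1/\epsilon$ and $\Phi(\alpha(\epsilon))/\epsilon$. No sign change has to be found.

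Second, the residual controls the error. If $|\alpha(\epsilon)|<a$, then \eqref{eq:intro} and $\log(1+t)\le t$ give
\[
|\log(\epsilon N_0)|\le\Big(h+\frac{2d}{a-|\alpha(\epsilon)|}\Big)\,|\alpha(\epsilon)|.
\]

With $\mathcal T=\{\vec\tau\}$ both statements apply to the abscissa at the nominal delays, which is the one used in Step 2 of that algorithm. They then enclose $\Nn$, and Theorem~\ref{thm:formula}(i) supplies the strong norm.

\begin{remark}
These guarantees require the global value of $\alpha(\epsilon)$. A local method still certifies one side. If it finds, at the nominal delays, a root with real part $\sigma\in(-a,0]$ for some $\|\Delta\|_2\le\epsilon$, then $\epsilon N(\sigma)\ge1$ by \eqref{eq:schur}. Hence $N_0\ge\Phi(\sigma)/\epsilon$ by \eqref{eq:sandwich}.
\end{remark}

\section{Conclusion}\label{sec:concl}

Under a uniform open-loop stability margin, the equality between the robust strong $\Hi$-norm and the reciprocal distance to instability is part of a two-sided inequality for the strong pseudo-spectral abscissa. This inequality holds for every index and for arbitrary uncertainty on all matrices. For compact regular families with positive delays, the stability assumption and the norm each split into a nominal and a delay-independent part.

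The bounds are optimal in terms of $a$, $d$ and $h$. We have not determined the smallest exponent that is valid for all systems with given $n$ and $K$; it may be well below $\binom{n+K+1}{n}-1$.

\end{document}
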